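# Gaussian fluctuations around the replica prediction for Cox regression with censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massa, Mozeika and Coolen used the replica method to predict the typical behaviour of Cox regression with censoring when the number $p$ of covariates is proportional to the sample size $n$. We determine the next order, rigorously. The overlap with the true associations, the noise amplitude, the Breslow curve, the empirical averages of the fitted risk scores and the maximized partial likelihood deviate from their replica symmetric (RS) values by $n^{-1/2}$ times a jointly Gaussian limit. This limit has mean zero, and we give its covariance explicitly. The result needs no penalty, allows any independent censoring in a study of finite duration, and holds for every ratio $p/n$ below the point where the estimator ceases to exist. All but a fixed number of the covariates are assumed Gaussian. As consequences we obtain the limit laws of arbitrary linear contrasts and of the global likelihood ratio statistic.

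## 1. Introduction

The classical theory of Cox regression has two layers. For fixed $p$, the estimators of the associations and of the cumulative hazard are consistent, and their errors obey a joint functional central limit theorem [2]. Error bars and confidence bands come from the second layer. When $p/n\to\zeta>0$, overfitting destroys consistency, and both layers have to be rebuilt.

Work so far has concentrated on the first layer. The replica method was applied to uncensored data in [3, 4]. Massa, Mozeika and Coolen [1] included censoring and obtained closed RS equations for three scalars and one function, the limit of the Breslow estimator. Penalties were added in [5]. These derivations are heuristic. Zhang, Zhou and Ye [6] used the convex Gaussian min-max theorem [7] to study existence of the estimator. Assuming that certain auxiliary risk-set averages converge, they also obtained its limiting error and the normality of its null coordinates. Massa [8] proved RS equations for a ridge-penalized model whose hazard has a fixed number of pieces.

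These results give neither the rate nor the law of the deviations from the RS values. Normality of null coordinates is a consequence of rotation invariance, as in logistic regression [9]. That argument says nothing about the direction of the true association vector, or about the Breslow curve. Louart [10] recently proved a central limit theorem for linear functionals of quadratically regularized M-estimators, normalized by their own mean and standard deviation. It concerns losses that are sums over independent samples, which the partial likelihood is not.

Here we supply the second layer for the unpenalized Cox model. We prove a joint functional central limit theorem, centred at the solution of the equations of [1], with explicit covariance. It describes the spread of the Breslow curves and the error bars in figures 1 and 2 of [1]. Solvability and validity of the RS equations are proved along the way. We know of no earlier result at this order for the Cox model in the proportional regime.

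Section 2 fixes the setting and Section 3 states the theorem. Section 4 describes the finite population equations on which the proof rests. Section 5 treats contrasts and the likelihood ratio, and Section 6 discusses what remains open. The proof of the theorem is in the appendices.

## 2. Definitions

We observe $n$ independent copies $(t_i,\Delta_i,X_i)$ of a time, an event indicator and a covariate vector in $\mathbb R^p$. For a vector $h\in\mathbb R^n$ of risk scores put

$$
R^h(s)=\frac1n\sum_j 1_{\{t_j\ge s\}}e^{h_j},\qquad 
\Lambda^h(s)=\frac1n\sum_i\frac{\Delta_i1_{\{t_i\le s\}}}{R^h(t_i)},\qquad
\mathcal H_n(h)=\sum_i\Delta_i\big[\log R^h(t_i)-h_i\big].
$$

Thus $\mathcal H_n$ is minus the log partial likelihood. Let $\pi_i$ be the probability vector proportional to $(1_{\{t_j\ge t_i\}}e^{h_j})_j$. Then

$$
\partial_i\mathcal H_n=\Lambda^h(t_i)e^{h_i}-\Delta_i,\qquad
\nabla^2\mathcal H_n={\rm diag}\big(\Lambda^h(t_i)e^{h_i}\big)-\sum_i\Delta_i\pi_i\pi_i^{\top}. \tag{1}
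$$

The Hessian equals $\sum_i\Delta_i({\rm diag}\,\pi_i-\pi_i\pi_i^\top)$. So $\mathcal H_n$ is convex, and null vectors of its Hessian are constant on the risk set of each event.

We say that $\hat\beta$ *exists* if $\beta\mapsto\mathcal H_n((\beta\cdot X_i)_i)$ has a unique minimizer $\hat\beta$. The fitted scores are then $\hat h_i=\hat\beta\cdot X_i$, and the Breslow estimator is $\hat\Lambda=\Lambda^{\hat h}$.

We assume that, after an invertible linear change of coordinates, $X=(y,g)$, where $g\sim N(0,{\rm Id}_{p-k})$ is independent of $(t,\Delta,y)$. The integer $k\ge1$ and the law of $(t,\Delta,y)$ do not depend on $n$, and $y\in\mathbb R^k$ has mean zero and identity covariance. In these coordinates we write $\hat\beta=(\hat w,\hat\beta_\perp)$ and $\hat v=|\hat\beta_\perp|$. Let

$$
Y(s)=\mathbb P(t\ge s),\quad F(s)=\mathbb P(t\le s,\Delta=1),\quad d\nu=dF/Y,\quad I=\{s\ge0:Y(s)>0\}.
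$$

We make two assumptions.

**(A1)** The time $t$ is positive and bounded, and $\mathbb P(\Delta=0)>0$. The function $F$ is continuous, $F(s)>0$ for $s>0$, and $\nu(I)<\infty$.

**(A2)** The law of $y$ given $(t,\Delta)$ is equivalent to its marginal law, and $\mathbb E[e^{c|y|}\mid t,\Delta]$ is bounded for each $c$.

These hold in the model of [1] with Gaussian covariates and finite study duration. There $X\sim N(0,A)$, $\beta_0\cdot A\beta_0=S^2$, and the event time has cumulative hazard $\Lambda_0(s)e^{\beta_0\cdot X}$. Let the censoring time be independent, with any law on $(0,t_{\max}]$. Let $\Lambda_0$ be continuous on $[0,t_{\max}]$ and vanish only at $0$. Take $k=1$ and $y=\beta_0\cdot X/S$, or any standardized projection if $S=0$.

The density of $y$ given $(t,\Delta)$, relative to its marginal law, is then proportional to $\exp(\Delta Sy-\Lambda_0(t)e^{Sy})$, with a normalizer that is bounded below. Also $d\nu=\mathbb E[e^{Sy}\mid t\ge s]\,d\Lambda_0$. This gives (A1) and (A2). The markers $\hat\kappa_n,\hat v_n$ of [1] are $\hat w/S$ and $\hat v$.

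The assumptions do not require proportional hazards. They also admit finitely many non-Gaussian covariates, such as a treatment indicator.

## 3. Fluctuations of the maximum partial likelihood estimator

Let $z\sim N(0,1)$ be independent of $(t,\Delta,y)$, and let $P$ be the law of $\omega=(t,\Delta,y,z)$. Take $\theta=(w,v,\tau,\Lambda)$ with $w\in\mathbb R^k$, $v,\tau>0$ and $\Lambda\ge0$ a bounded function on $I$. Define $\xi,r,\rho$ and $R$ by

$$
\xi+\tau r=w\cdot y+vz,\qquad r=\Lambda(t)e^{\xi}-\Delta,\qquad \rho=\frac{\tau r}{v},\qquad R(s)=\mathbb E[1_{\{t\ge s\}}e^\xi]. \tag{2}
$$

With $\tau=u^2$, this $\xi$ is the Lambert function expression of [1]. The RS equations of [1] read

$$
\mathbb E[y\rho]=0,\qquad \mathbb E[z\rho]=\zeta,\qquad \mathbb E[\rho^2]=\zeta,\qquad \Lambda(s)=\int_0^s\frac{dF}{R}. \tag{3}
$$

The relevant range of $\zeta$ ends at

$$
\zeta_c=\inf_{w,c}\ \mathbb E\Big[\Delta\big(z+w\cdot y-c(t)\big)^2+(1-\Delta)\big(z+w\cdot y-c(t)\big)_+^2\Big], \tag{4}
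$$

where $c$ runs over the nonincreasing real functions on $I\setminus\{0\}$. Note that $\mathbb E\Delta\le\zeta_c\le(1+\mathbb E\Delta)/2<1$.

The limit law has three ingredients, all evaluated at a solution of (3).

The first is the linearization of (3). Put $D=\tau\Lambda(t)e^\xi$. A perturbation $\delta=(\delta w,\delta v,\delta\tau,\delta\Lambda)$ of $\theta$ changes $\xi,\rho,R$ to first order by

$$
\dot\xi=\frac{y\cdot\delta w+z\,\delta v-r\,\delta\tau-\tau e^\xi\delta\Lambda(t)}{1+D},\qquad
\dot\rho=\frac{y\cdot\delta w+(z-\rho)\delta v-\dot\xi}{v},\qquad 
\dot R(s)=\mathbb E[1_{\{t\ge s\}}e^\xi\dot\xi]. \tag{5}
$$

We set

$$
\mathcal J\delta=\Big(\mathbb E[y\dot\rho],\ \mathbb E[z\dot\rho],\ 2\mathbb E[\rho\dot\rho],\ \delta\Lambda+\int_0^{\,\cdot}\frac{\dot R}{R^2}\,dF\Big).
$$

The second is the noise that drives the four equations:

$$
\psi=\big(y\rho,\ z\rho-\zeta z^2,\ \rho^2-\zeta z^2,\ (\psi_s)_{s\in I}\big),\qquad 
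\psi_s=e^\xi\int_0^{s\wedge t}\frac{dF}{R^2}-\frac{\Delta1_{\{t\le s\}}}{R(t)} .
$$

The third is a Gaussian process. Put

$$
f=\rho-\zeta z,\qquad m=zf-\partial_zf,\qquad\text{where }\ \partial_z\rho=\frac{D}{1+D}.
$$

Let $\mathbb G$ be the centred Gaussian process on $L^2(P)$ with

$$
{\rm Cov}(\mathbb G\varphi_1,\mathbb G\varphi_2)={\rm Cov}(\varphi_1,\varphi_2)-\frac{\mathbb E[\varphi_1m]\,\mathbb E[\varphi_2m]}{2\zeta(1-\zeta)} . \tag{6}
$$

Appendix D shows that (6) is a covariance.

Fix any $s_0\in I$. Let $\mathcal B_\infty$ and $\mathcal B_1$ be the Banach spaces of perturbations $\delta$ in which the Borel function $\delta\Lambda$ has norm $\sup_I|\delta\Lambda|$ and $\sup_{[0,s_0]}|\delta\Lambda|+\mathbb E|\delta\Lambda(t)|$, respectively. We denote their norms by $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

A *test function* is a Borel function $\chi(t,\Delta,y,h)$ that is $C^2$ in $h$, with $\chi,\partial_h\chi,\partial_h^2\chi$ bounded by $Ce^{C(|y|+|h|)}$ for some $C$. Finally, put

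$$
\mathcal E=\mathbb E\big[\Delta(\log R(t)-\xi)\big],\qquad M=\Delta(\log R(t)-\xi)+\Lambda(t)e^\xi+\tfrac12\tau r^2 .
$$

**Theorem 1.** *Assume (A1) and (A2). Let $0<\zeta<\zeta_c$ and $p=\zeta n+o(\sqrt n)$. Then (3) has exactly one solution $\theta=(w,v,\tau,\Lambda)$, the operator $\mathcal J$ is invertible on $\mathcal B_1$, and $\hat\beta$ exists with probability tending to one.*

*Let $\delta=-\mathcal J^{-1}\mathbb G\psi$, let $\dot\xi$ be given by (5) for this $\delta$, and let $Z\sim N(0,1)$ be independent of $\mathbb G$. Then, jointly in distribution and for any finite set of test functions,*

$$
\begin{aligned}
\sqrt n\,(\hat w-w)&\ \to\ \delta w,\\
\sqrt n\,(\hat v-v)&\ \to\ \delta v+\frac v2\,\mathbb G z^2+\frac{vZ}{\sqrt{2(1-\zeta)}},\\
\sqrt n\,(\hat\Lambda-\Lambda)&\ \to\ \delta\Lambda,\\
\sqrt n\Big(\frac1n\sum_i\chi(t_i,\Delta_i,y_i,\hat h_i)-\mathbb E\chi\Big)&\ \to\ \mathbb G\chi+\mathbb E[\partial_h\chi\,\dot\xi],\\
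\sqrt n\Big(\frac1n\mathcal H_n(\hat h)-\mathcal E\Big)&\ \to\ \mathbb G\Big(M-\frac{\zeta v^2}{2\tau}z^2\Big).
\end{aligned} \tag{7}
$$

*Here $\chi$ under $\mathbb E$ and $\mathbb G$ is evaluated at $h=\xi$, and $\mathbb E$ integrates over $\omega$ only. The process $\delta\Lambda$ has continuous paths, and convergence to it holds in the Skorokhod space on $[0,s_0]$ and in $L^1$ of the law of $t$. The last limit in (7) has variance*

$$
{\rm Var}(M)-\frac{\zeta v^4}{2\tau^2}. \tag{8}
$$

*If instead $p/n\to\zeta\in(\zeta_c,1)$, the probability that $\hat\beta$ exists tends to zero.*

All limits in (7) are centred, so the RS values need no correction of order $n^{-1/2}$. Once (3) is solved, their covariance requires only the solution of a linear integral equation.

Two formulae in the arXiv version of [1] need amending. The limit of $\mathcal H_n(\hat h)/n$ is $\mathcal E$, whereas the expression given there has $\Lambda(t)e^\xi$ in place of $\Delta\log R(t)$. Also, the choice $\chi=h^2$ shows that $n^{-1}\sum_i\hat h_i^2\to|w|^2+(1-\zeta)v^2$, whereas the second term is given there with the opposite sign.

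## 4. The RS equations on a finite population

In [1], equations (3) are solved numerically by replacing $P$ with a large sample. We use a version of that system whose population is the data set itself.

Let $\mathbf y$ be the $n\times k$ matrix with rows $y_i$, and let $\mathbf z\sim N(0,{\rm Id}_n)$ be independent of the data. We seek $w_n\in\mathbb R^k$, $v_n,\tau_n>0$ and $h\in\mathbb R^n$ such that, with $\boldsymbol\rho=\tau_n\nabla\mathcal H_n(h)/v_n$,

$$
h+v_n\boldsymbol\rho=\mathbf yw_n+v_n\mathbf z,\qquad \mathbf y^\top\boldsymbol\rho=0,\qquad \mathbf z\cdot\boldsymbol\rho=|\boldsymbol\rho|^2=\zeta|\mathbf z|^2 . \tag{9}
$$

Write $H=\nabla^2\mathcal H_n(h)$ and $U=[\mathbf y,h]$. Call $h$ *regular* if $\nabla\mathcal H_n(h)\neq0$ and $U^\top HU$ is nonsingular. For a regular solution of (9), let $Q$ be the compression of $H-HU(U^\top HU)^{-1}U^\top H$ to $\{h-\mathbf yw_n,\boldsymbol\rho\}^\perp$. With $d=p-k$, define

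$$
W_n=\frac{q}{\bar q},\qquad q=\frac{{\rm e}_{d-1}(\tau_nQ)}{\det({\rm Id}+\tau_nQ)},\qquad
\bar q=\frac{\Gamma(\frac n2)\,\zeta^{(d-1)/2}(1-\zeta)^{(n-d-1)/2}}{2\,\Gamma(\frac{d+1}2)\,\Gamma(\frac{n-d+1}2)} . \tag{10}
$$

Here ${\rm e}_j$ is the $j$th elementary symmetric polynomial of the eigenvalues.

Let $\Omega_n$ be the event that the vectors $y_j-y_i$ with $\Delta_i=1$ and $t_j\ge t_i$ positively span $\mathbb R^k$. We set $W_n=0$ outside $\Omega_n$, and also when (9) has no regular solution.

**Lemma 2.** *Let $0<\zeta<1$ and $2\le d\le n-2$, and condition on $(t_i,\Delta_i,y_i)_{i\le n}\in\Omega_n$. Then (9) has at most one regular solution, and for every Borel $\varphi\ge0$,*

$$
\mathbb E\big[\varphi(\hat w,\hat h);\ \hat\beta\text{ exists and }\hat h\text{ is regular}\big]=\mathbb E\big[\varphi(w_n,h)\,W_n\big].
$$

System (9) is a variant of the optimality conditions for the auxiliary problem of [7]. The lemma reflects a classical fact of spherical integral geometry: the same curvature polynomials govern parallel sets and randomly placed subspaces (see [11, 12]). We derive it in Appendix B from the Kac–Rice formula. That formula was applied to empirical risks, on the exponential scale, in [13, 14], and the use of a lifted Gaussian field is as in [14].

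The rest of the proof expands the solution of (9) to order $n^{-1/2}$, including at late times where the risk sets become empty (Appendix C). The weight $W_n$ then converges to a Gaussian function of $n^{-1/2}\sum_im(\omega_i)$, and this limit has mean exactly one (Appendix D). It follows that the solution we construct carries all the probability, and the weight produces the second term in (6).

## 5. Error bars for linear contrasts and for the likelihood ratio

In this section the hypotheses of Theorem 1 hold, with $\zeta<\zeta_c$. Let $\Sigma$ be the covariance matrix of $\delta w$.

**Corollary 3.** *Let $(c_n,c_n^\perp)\in\mathbb R^k\times\mathbb R^{p-k}$ be deterministic unit vectors with $c_n\to c$. Then*

$$
\sqrt n\,\big((c_n,c_n^\perp)\cdot\hat\beta-c_n\cdot w\big)\ \to\ N\Big(0,\ c\cdot\Sigma c+(1-|c|^2)\frac{v^2}{\zeta}\Big).
$$

*Moreover $\Sigma\succeq v^2{\rm Id}$, so the rate $n^{-1/2}$ is exact in every direction.*

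*Proof.* Rotating all the $g_i$ rotates $\hat\beta_\perp$ and leaves $(\hat w,\hat v)$ unchanged. Hence $\hat\beta_\perp/\hat v$ is uniform on the sphere and independent of $(\hat w,\hat v)$, as in [9]. The limit now follows from (7).

Gaussian integration by parts and (5) give
$$\mathbb E[y_jz\psi]=\mathbb E[y_j\partial_z\psi]=v\,\mathcal J(e_j,0,0,0),$$
where $y_j$ here denotes the $j$th coordinate of $y$ and $e_j$ the $j$th unit vector. Also $\mathbb E[yzm]=\mathbb E[yf]=0$. So $\mathbb G(yz)$ is standard normal and has covariance $-v\,{\rm Id}$ with $\delta w$. This gives $\Sigma\succeq v^2{\rm Id}$. ∎

In the model of [1] with $S>0$, the centring is the corresponding contrast of $\kappa\beta_0$, where $\kappa=w/S$. Orthogonally to $\beta_0$, the de-biased estimator $\hat\beta/\kappa$ therefore has asymptotic variance $v^2/(\kappa^2p)$. Figure 5 of [1] uses this value also along $\beta_0$. In that direction the asymptotic variance of $\hat\beta/\kappa$ is given instead by $\Sigma/(\kappa^2n)$.

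**Corollary 4.** *Let $\mathcal E_0=\mathbb E[\Delta\log Y(t)]$ and $M_0=\Delta\log Y(t)+\nu([0,t])$. The statistic ${\rm LR}=2[\mathcal H_n(0)-\mathcal H_n(\hat h)]$ satisfies*

$$
\frac{{\rm LR}-2n(\mathcal E_0-\mathcal E)}{\sqrt n}\ \to\ N\Big(0,\ 4{\rm Var}(M-M_0)-\frac{2\zeta v^4}{\tau^2}\Big).
$$

This holds both under the global null hypothesis and under fixed alternatives. It is proved at the end of Appendix D.

## 6. Conclusion

We have shown that the RS solution of [1] is the centre of a functional central limit theorem for the Cox and Breslow estimators, for all $0<\zeta<\zeta_c$. The fluctuations are those of the finite population equations (9), with a rank-one correction to the covariance and one extra independent term in the noise amplitude.

Some cases are not covered. The proof needs all but finitely many covariates to be Gaussian, whereas [1] predicts the first-order limits more generally. It needs $\nu(I)<\infty$, which excludes follow-up until every subject has had an event. It does not treat $\zeta=\zeta_c$. Finally, the centring and covariance depend on the data distribution, and we have not analysed the extra noise that arises when they are estimated, as in the de-biasing algorithm of [1].

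## Appendix A. The RS equations

In the appendices $C$ denotes a constant that may change from line to line.

### A.1. Existence of a solution for $\zeta<\zeta_c$

We obtain a solution from a convex problem in $L^2(P)$. This idea was used for separable losses by Koriyama and Bellec [15]. Write $\|\cdot\|$ for the $L^2(P)$ norm, and let

$$
\mathcal L(h)=\int\log\mathbb E[e^h\mid t\ge s]\,dF(s)-\mathbb E[\Delta h]\ \in(-\infty,\infty].
$$

By Jensen's inequality the integrand is at least $-\|h\|Y(s)^{-1/2}$, which is $F$-integrable. Hölder's inequality shows that $\mathcal L$ is convex, and Fatou's lemma that it is lower semicontinuous. Hence it is weakly lower semicontinuous. We minimize $\mathcal L(w\cdot y+x)$ over $w\in\mathbb R^k$ and $x$ in the closed convex cone

$$
\sqrt{1-\zeta}\,\|x\|\le\mathbb E[zx]. \tag{A.1}
$$

*The minimum is attained.* Since $\mathcal L(0)=0$, it suffices to show that the feasible pairs with $\mathcal L\le0$ form a bounded set. Suppose not. Divide an unbounded sequence of them by $|w|+\|x\|$ and take a weak limit $(w,x)$. It is feasible, and it is nonzero by (A.1). By convexity and semicontinuity, $h=w\cdot y+x$ satisfies $\mathcal L(\lambda h)\le0$ for all $\lambda>0$.

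Let $c(s)$ be the essential supremum of $h$ on $\{t\ge s\}$, a nonincreasing function. Dividing by $\lambda$ and letting $\lambda\to\infty$, monotone convergence gives $\int c\,dF\le\mathbb E[\Delta h]$. In particular $c$ is finite on $I\setminus\{0\}$. Applying the definition of $c$ at the rationals and at its countably many discontinuities gives $h\le c(t)$ a.s. Therefore $h=c(t)$ on $\{\Delta=1\}$.

If $x=0$, then $w\ne0$ and $w\cdot y=c(t)$ on $\{\Delta=1\}$, contrary to (A2). If $x\neq0$, rescale $(w,x,c)$ by a positive factor so that $\|x\|^2=\mathbb E[zx]$. Then $\|z-x\|^2\le\zeta$ by (A.1). But $(z-x)^2=(z+w\cdot y-h)^2$ dominates the integrand in (4). So $\zeta_c\le\zeta$, a contradiction.

*Optimality conditions.* Let $(w,x)$ be a minimizer and $h=w\cdot y+x$. Define $R(s)=\mathbb E[1_{\{t\ge s\}}e^h]$, which is finite for $s>0$. Put $\Lambda=\int_0^\cdot dF/R$ and $r=\Lambda(t)e^h-\Delta$. Then $r$ is integrable, and $r>0$ on $\{\Delta=0\}$. The derivative of $\mathcal L$ at $h$ in a bounded direction $\varphi$ is $\mathbb E[r\varphi]$.

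The point $x=z$ satisfies (A.1) strictly and has finite $\mathcal L$. So there is a Lagrange multiplier $\mu\ge0$ for (A.1). If the minimizer had $x=0$, optimality would give $\|r-\mu z\|\le\mu\sqrt{1-\zeta}$. This is impossible, since $r$ would then be independent of $z$, giving $\|r-\mu z\|^2=\|r\|^2+\mu^2$. Hence $x\ne0$ and

$$
r=\mu\big(z-\sqrt{1-\zeta}\,x/\|x\|\big).
$$

As $r\neq0$, we have $\mu>0$, and (A.1) is an equality. Put $v=\|x\|/\sqrt{1-\zeta}$ and $\tau=v/\mu$. Then $h+\tau r=w\cdot y+vz$, and $\rho=z-x/v$ satisfies $\mathbb E[z\rho]=\mathbb E[\rho^2]=\zeta$.

*$\Lambda$ is bounded.* Fubini's theorem gives $\mathbb E[1_{\{t\ge s\}}r]=\Lambda(s)R(s)$ for $s>0$. With $a=R/Y$, Jensen's inequality and (A2) then give
$$a(s)\ge\exp\mathbb E[h\mid t\ge s]\ge \exp\big(-C-\tau\Lambda(s)a(s)\big).$$
So either $\tau\Lambda a\ge1$ or $a\ge e^{-C-1}$. Thus $d\Lambda=d\nu/a\le(e^{C+1}+\tau\Lambda)\,d\nu$, and Gronwall's inequality bounds $\Lambda$.

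Now $h=\xi$. By (A.2) below we may differentiate $\mathcal L$ in $w$, which gives $\mathbb E[yr]=0$. Hence (3) holds.

### A.2. Bounds, and invertibility of $\mathcal J$

From here on, $\theta$ denotes an arbitrary solution of (3). Uniqueness is proved in Appendix D.

By (2), $\xi\le w\cdot y+vz+\tau$. If $\xi\le0$, also $\xi\ge w\cdot y+vz-\tau\Lambda(t)$. Together with (A2) this gives, uniformly over bounded parameter sets,

$$
|\xi|\le C(1+|y|+|z|),\qquad C^{-1}Y\le R\le CY. \tag{A.2}
$$

Write $\mathcal J={\rm Id}+\mathcal K$. By (5) and (A2), $|\dot R|\le CY\|\delta\|_\infty$ and $|\dot R|\le C\|\delta\|_1$.

The first bound shows that the function component of $\mathcal K\delta$ has a $\nu$-density bounded by $C\|\delta\|_\infty$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact on $\mathcal B_\infty$.

The second bound shows that on the unit ball of $\mathcal B_1$ these components are locally equicontinuous. They are dominated by $C\int_0^\cdot dF/Y^2$, whose expectation at $t$ is $C\nu(I)$. So $\mathcal K$ is compact on $\mathcal B_1$ too.

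We shall use the following fact twice.

**(N)** For $s\in I$, no nontrivial linear combination of the coordinates of $y$ and of $z-\rho$ is a.s. constant on $\{t\ge s\}$.

Indeed, $\partial_z(z-\rho)=1/(1+D)>0$, so the coefficient of $z-\rho$ must vanish. The others then vanish by (A2).

Suppose $\delta\in\mathcal B_\infty$ and $\mathcal J\delta=0$. Let $\dot r=\Lambda(t)e^\xi\dot\xi+e^\xi\delta\Lambda(t)$. Since $\delta\Lambda=-\int_0^\cdot\dot RR^{-2}dF$, Fubini's theorem gives

$$
\mathbb E[\dot\xi\dot r]=\int{\rm Var}_s(\dot\xi)\,dF(s)\ge0,
$$

where ${\rm Var}_s$ refers to the probability measure $1_{\{t\ge s\}}e^\xi dP/R(s)$.

On the other hand, with $\mu=v/\tau$ we have $\dot r=\dot\mu\rho+\mu\dot\rho$ and $\dot\xi=y\cdot\delta w+(z-\rho)\delta v-v\dot\rho$. By (3), $\rho$ is orthogonal to $y$ and $z-\rho$. Since $\mathcal J\delta=0$, $\dot\rho$ is orthogonal to $y$, $z$ and $\rho$. Therefore

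$$
\mathbb E[\dot\xi\dot r]=-\mu v\,\mathbb E[\dot\rho^2]\le0 .
$$

So $\dot\rho=0$, and $\dot\xi$ is constant on some set $\{t\ge s\}$ with $s\in I$. By (N), $\delta w=0$ and $\delta v=0$. Then successively $\dot\xi=0$, $\delta\Lambda=0$ and, by (5), $\delta\tau=0$.

By the Fredholm alternative, $\mathcal J$ is invertible on $\mathcal B_\infty$. Its range on $\mathcal B_1$ is closed and contains the dense subspace $\mathcal B_\infty$. So it is onto, and hence invertible, on $\mathcal B_1$.

### A.3. Non-existence of $\hat\beta$ for $\zeta>\zeta_c$

The argument follows [16]; compare [6]. The function $\mathcal H_n$ is nonincreasing in every direction of the cone
$$\mathcal C=\{h:h_j\le h_i\text{ whenever }\Delta_i=1,\ t_j\ge t_i\}.$$
Choose $(w,c)$ for which the expectation in (4) equals some $\zeta'<\zeta$. Set $h_i=c(t_i)$ if $\Delta_i=1$, and $h_i=\min(z_i+w\cdot y_i,c(t_i))$ otherwise. Then $h\in\mathcal C$. By the law of large numbers, the polyhedral cone $\mathcal C'=\mathcal C+{\rm range}(\mathbf y)$ satisfies
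$$\mathbb E_{\mathbf z}\,{\rm dist}^2(\mathbf z,\mathcal C')\le n\zeta'+o_P(n).$$

By [17, Theorem I], a uniformly random $d$-dimensional subspace meets $\mathcal C'$ nontrivially with probability tending to one when $(d-\mathbb E_{\mathbf z}{\rm dist}^2(\mathbf z,\mathcal C'))/\sqrt n\to\infty$. Apply this to the column space of the matrix with rows $g_i$. We obtain $\beta\ne0$ with $(\beta\cdot X_i)_i\in\mathcal C$, so there is no unique minimizer.

## Appendix B. Proof of Lemma 2

### B.1. Reduction to the sphere

On $\Omega_n$ the map $w\mapsto\mathcal H_n(x+\mathbf yw)$ is coercive and has positive definite Hessian. So $\Phi(x)=\min_w\mathcal H_n(x+\mathbf yw)$ is smooth and convex. At the minimizing $h=x+\mathbf yw(x)$,
$$\nabla\Phi=\nabla\mathcal H_n,\qquad \Phi'':=\nabla^2\Phi=H-H\mathbf y(\mathbf y^\top H\mathbf y)^{-1}\mathbf y^\top H.$$
Let

$$
\mathcal M=\{x:\ x\cdot\nabla\Phi(x)=0,\ \nabla\Phi(x)\ne0,\ x\cdot\Phi''(x)x>0\}.
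$$

For $x\in\mathcal M$ put $a=x/|x|$, $b=\nabla\Phi/|\nabla\Phi|$ and $E=\{a,b\}^\perp$. By convexity each ray contains at most one point of $\mathcal M$. By the implicit function theorem, the directions $a$ form an open set $\mathcal A\subset S^{n-1}$, on which $x=l(a)a$ and $b=b(a)$ are smooth.

Differentiate $a\cdot\nabla\Phi(la)=0$ in a direction $\dot a\in E$. This gives $\dot l=-l\,(a\cdot\Phi''\dot a)/(a\cdot\Phi''a)$. So $\nabla\Phi$ changes by
$$l\Big(\Phi''-\frac{\Phi''aa^\top\Phi''}{a\cdot\Phi''a}\Big)\dot a,$$
which is orthogonal to $a$. The matrix in brackets is the Schur complement that defines $Q$ in Section 4. Hence $db$ maps $E$ into $E$, and acts there as

$$
B=\frac{|x|}{|\nabla\Phi|}\,Q\ \succeq0 .
$$

### B.2. The finite population equations

Let $\sin^2\alpha=\zeta$ with $\alpha\in(0,\pi/2)$, and put $u(a)=a\cos\alpha+b\sin\alpha$.

For a regular solution of (9), the vector $x=h-\mathbf yw_n=v_n(\mathbf z-\boldsymbol\rho)$ is orthogonal to $\boldsymbol\rho$, and $w_n=w(x)$. So $x\in\mathcal M$, and

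$$
\frac{\mathbf z}{|\mathbf z|}=u(a),\qquad |x|=v_n|\mathbf z|\cos\alpha,\qquad \tau_n=\frac{|x|}{|\nabla\Phi|}\tan\alpha . \tag{B.1}
$$

Conversely, any $a\in\mathcal A$ with $u(a)=\mathbf z/|\mathbf z|$ yields a regular solution through (B.1).

The map $u$ is injective. Suppose $u(a)=u(a')$ with $a\ne a'$. Taking the scalar product with $a'$ gives $\sin\alpha\ b\cdot a'=\cos\alpha\,(1-a\cdot a')>0$. By convexity $\Phi(x')>\Phi(x)$. By symmetry the reverse inequality also holds, which is impossible.

The differential $du$ acts on $E$ as $\cos\alpha\,{\rm Id}+\sin\alpha\,B$. Since $b\cdot db=0$ and $a\cdot db(b)=-1$, the component of $du(b)$ along the remaining unit tangent vector $b\cos\alpha-a\sin\alpha$ equals one. So the direction $a$ of the regular solution has sub-probability density

$$
\det(\cos\alpha\,{\rm Id}+\sin\alpha\,B)=\cos^{n-2}\!\alpha\ \det({\rm Id}+\tau_nQ) \tag{B.2}
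$$

on $\mathcal A$, relative to the uniform probability measure on the sphere.

### B.3. The estimator

Let $G$ be the $n\times d$ matrix with rows $g_i$. The estimator minimizes $\Phi$ over the range of $G$. On $\mathcal A\times S^{d-1}$ consider the Gaussian tangent vector field

$$
\mathcal Z(a,c)=\big(\Pi_{a^\perp}Gc,\ \Pi_{c^\perp}G^\top b(a)\big),
$$

where $\Pi$ denotes orthogonal projection. It vanishes exactly when $Gc$ is parallel to $a$ and $G^\top b=0$. Thus each minimizer lying in $\mathcal M$ corresponds to two zeros $(a,\pm c)$, and there are no other zeros. In bases adapted to $(a,b,E)$ and $(c,c^\perp)$, the coordinates of $\mathcal Z(a,c)$ are distinct entries of $G$. So $\mathcal Z(a,c)$ is standard normal in dimension $n+d-2$.

We use the Kac–Rice formula [18, Theorem 6.2 and Proposition 6.5] in local frames. For a smooth Gaussian field between spaces of equal dimension, with nondegenerate one-point law, it states that the zeros are a.s. nondegenerate and have intensity $\mathbb E[\,|\det d\mathcal Z|\mid\mathcal Z=0\,]$ times the density of $\mathcal Z$ at $0$.

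In particular, a minimizer in $\mathcal M$ is a.s. the only minimizer, since a segment of minimizers would produce non-isolated zeros. So $\mathcal Z$ has two zeros if $\hat\beta$ exists with $\hat h$ regular, and a.s. none otherwise.

At a zero, write $Gc=\gamma a$. Then

$$
d\mathcal Z(\dot a,\dot c)=\big(-\gamma\dot a+\Pi_{a^\perp}G\dot c,\ \ \Pi_{c^\perp}G^\top db(\dot a)\big).
$$

As $G^\top b=0$, we have $\Pi_{a^\perp}G\dot c=G_1\dot c$, where $G_1$ is the block of $G$ from $c^\perp$ to $E$. Taking a Schur complement,
$$|\det d\mathcal Z|=|\gamma|^{n-d}\det(G_1^\top BG_1).$$
Here $\gamma$ and $G_1$ are standard normal, independent of each other and of $\mathcal Z(a,c)$. The Cauchy–Binet formula gives $\mathbb E\det(G_1^\top BG_1)=(d-1)!\,{\rm e}_{d-1}(B)$.

The direction of the minimizer therefore has sub-probability density

$$
\frac{|S^{n-1}||S^{d-1}|\,\mathbb E|\gamma|^{n-d}\,(d-1)!}{2\,(2\pi)^{(n+d-2)/2}}\ {\rm e}_{d-1}(B)=\frac{2\,\Gamma(\frac{d+1}2)\Gamma(\frac{n-d+1}2)}{\Gamma(\frac n2)}\ {\rm e}_{d-1}(B) \tag{B.3}
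$$

on $\mathcal A$, where we used the duplication formula for $\Gamma(d)$. Since $B=\tau_nQ\cot\alpha$, the ratio of (B.3) to (B.2) is $q/\bar q$. In both problems $(w,h)$ is the same function of $a$. This proves Lemma 2. ∎

## Appendix C. Expansion of the finite population solution

Let $P_n$ be the empirical measure of the $\omega_i=(t_i,\Delta_i,y_i,z_i)$. Let $\mathbb G_n=\sqrt n(P_n-P)$, and let $F_n$ be the empirical version of $F$. We treat (9) as an infinite-dimensional estimating equation, in the manner of [19, Chapter 3.3]. Probabilities are outer probabilities where necessary.

### C.1. Construction of a solution

For $\vartheta=(\tilde w,\tilde v,\tilde\tau,\tilde\Lambda)$ near $\theta$ in $\mathcal B_\infty$, define $\xi_\vartheta$ and $\rho_\vartheta$ by (2), using the positive part $\tilde\Lambda_+$. Let $R_{n,\vartheta}(s)=P_n[1_{\{t\ge s\}}e^{\xi_\vartheta}]$ and

$$
\Psi_n(\vartheta)=\Big(P_n[y\rho_\vartheta],\ P_n[z\rho_\vartheta-\zeta z^2],\ P_n[\rho_\vartheta^2-\zeta z^2],\ \tilde\Lambda-\int_0^{\,\cdot}\frac{dF_n}{R_{n,\vartheta}}\Big).
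$$

Define $R_\vartheta$ and $\Psi$ in the same way from $P$ and $F$. At a zero of $\Psi_n$ we have $\tilde\Lambda=\Lambda^h\ge0$ with $h_i=\xi_\vartheta(\omega_i)$. By (1), such a zero solves (9).

For small $\varepsilon>0$, let $\Theta$ be the set of $\vartheta$ with $\|\vartheta-\theta\|_\infty\le\varepsilon$ for which $\tilde\Lambda$ has total variation at most $\sup\Lambda+1$. It is closed and convex.

Call $\varphi_\vartheta=\varphi(\omega;\tilde w,\tilde v,\tilde\tau,\tilde\Lambda_+(t))$ *tame* if $\varphi$ and its derivatives of order at most two in the last four arguments are bounded, locally uniformly, by an envelope $K(\omega)=Ce^{C(|y|+|z|)}$. By (A.2) and implicit differentiation of (2), polynomials in $y,z,\xi,e^\xi,\rho,\partial_z\rho$ are tame. So are test functions evaluated at $\xi$. By (A2), $\mathbb E[K\mid t,\Delta]$ is bounded.

For tame $\varphi$, the class $\{1_{\{t\ge s\}}\varphi_\vartheta:s\in I,\vartheta\in\Theta\}$ is Donsker. Indeed, functions of $t$ with bounded supremum and variation have $L^4$ bracketing entropy $O(1/\eta)$ at scale $\eta$ [19, Theorem 2.7.5]. The Lipschitz bound $K\in L^4$ turns these brackets into $L^2$ brackets for the class, and the bracketing integral is finite [19, Theorem 2.5.6].

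*Uniform convergence.* We claim that $\sup_\Theta\|\Psi_n-\Psi\|_\infty=o_P(1)$. For the finite-dimensional components this follows from the Donsker property. On $[0,s_1]$ with $s_1\in I$, it follows from uniform convergence of $R_{n,\vartheta}$ and $F_n$, since $1/R_\vartheta$ is bounded and monotone there.

For later times, let $N_i=\#\{j:t_j\ge t_i\}$. The harmonic mean inequality gives
$$\frac1{R_{n,\vartheta}(t_i)}\le \frac n{N_i^{2}}\sum_{t_j\ge t_i}K(\omega_j).$$
Given all $(t_j,\Delta_j)$, the right side has mean at most $Cn/N_i$. Given $(t_i,\Delta_i)$, the variable $N_i-1$ is binomial with parameters $n-1$ and $Y(t_i)$, so $n/N_i$ has mean at most $1/Y(t_i)$. With $\nu_1=\nu(I\setminus[0,s_1])$ we obtain

$$
\mathbb E\sup_{\vartheta\in\Theta}\int_{s>s_1}\Big(\frac{dF_n}{R_{n,\vartheta}}+\frac{dF_n+dF}{R_\vartheta}\Big)\le C\nu_1 . \tag{C.1}
$$

Since $\nu_1$ can be made arbitrarily small, the claim follows.

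*Differentiability.* Let $\|\vartheta-\theta\|_\infty\le\varepsilon$. Then $|\tilde\Lambda_+-\tilde\Lambda|\le\varepsilon1_{\{\Lambda\le\varepsilon\}}$. As $\Lambda$ is nondecreasing and $\Lambda(t)>0$ a.s.,
$$\mathbb P(\Lambda(t)\le\varepsilon\mid t\ge s)\le\mathbb P(\Lambda(t)\le\varepsilon)\to0\qquad(\varepsilon\to0).$$
Taylor's formula therefore gives $\mathbb E[\varphi_\vartheta-\varphi_\theta-\dot\varphi\mid t\ge s]=o(\varepsilon)$ uniformly in $s$, for tame $\varphi$. Here the dot is the derivative in the direction $\vartheta-\theta$. With (A.2) and $\nu(I)<\infty$ this yields
$$\|\Psi(\vartheta)-\mathcal J(\vartheta-\theta)\|_\infty=o(\varepsilon).$$

*A fixed point.* Consider the continuous map

$$
\mathcal T\vartheta=\vartheta-\mathcal J^{-1}\Psi_n(\vartheta)=\big(\vartheta-\Psi_n(\vartheta)\big)+\mathcal K\mathcal J^{-1}\Psi_n(\vartheta).
$$

On $\Theta$ we have $\|\mathcal T\vartheta-\theta\|_\infty=o(\varepsilon)+o_P(1)$ and $\|\Psi_n(\vartheta)\|_\infty\le C\varepsilon+o_P(1)$.

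The function component of $\vartheta-\Psi_n(\vartheta)$ is a nondecreasing step function that starts at zero and jumps only at the $t_i$. That of the second term has total variation at most $C\|\Psi_n(\vartheta)\|_\infty$. So the function component of $\mathcal T\vartheta$ has variation at most $\sup\Lambda+C\varepsilon+o_P(1)$.

For each small $\varepsilon$, therefore, $\mathcal T$ maps $\Theta$ into itself with probability tending to one. Its image is relatively compact, because the first term lies in a finite-dimensional space and $\mathcal K$ is compact. Schauder's theorem gives a zero of $\Psi_n$. Letting $\varepsilon\to0$ slowly, we obtain zeros $\theta_n=(w_n,v_n,\tau_n,\Lambda_n)$ with $\|\theta_n-\theta\|_\infty=o_P(1)$.

*Regularity.* Fix $s\in I\setminus\{0\}$. With probability tending to one there is an event before $s$, and then null vectors of $H$ are constant on $\{i:t_i\ge s\}$. The empirical covariance of $(y_i,h_i)$ on this set converges to a matrix that is nonsingular by (N). Also $\boldsymbol\rho\neq0$ by (9). So the solution is regular with probability tending to one.

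Finally, $\mathbb P(\Omega_n)\to1$. By (A2), the law of $y$ has the same support among events before $s$ as among subjects at risk at $s$. Finitely many differences of points of this support positively span $\mathbb R^k$, and this property survives small perturbations.

### C.2. Linearization

Put $\eta_n=n^{-1/2}+\|\theta_n-\theta\|_1$, and let dots now refer to the direction $\theta_n-\theta$. For tame $\varphi$, uniformly in $s$,

$$
P_n[1_{\{t\ge s\}}\varphi_{\theta_n}]-P[1_{\{t\ge s\}}\varphi_\theta]=n^{-1/2}\mathbb G_n[1_{\{t\ge s\}}\varphi_\theta]+P[1_{\{t\ge s\}}\dot\varphi]+o_P(\eta_n). \tag{C.2}
$$

This follows from asymptotic equicontinuity and Taylor's formula. Since $\Lambda_n\ge0$, the Taylor remainder is at most $C\|\theta_n-\theta\|_\infty\|\theta_n-\theta\|_1$. In particular $R_n=R_{n,\theta_n}$ satisfies $\sup|R_n-R|=O_P(\eta_n)$.

Next we claim that

$$
\int_0^{\,\cdot}\big(\ell(R_n)-\ell(R)\big)\,dF_n=\int_0^{\,\cdot}\ell'(R)(R_n-R)\,dF+o_P(\eta_n). \tag{C.3}
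$$

For $\ell(x)=1/x$ this is meant in $\|\cdot\|_1$. For $\ell=\log$ it is meant for the integrals over all of $I$.

Take $s_1\in I$ with $s_1\ge s_0$. On $[0,s_1]$ the error is $\int_0^\cdot(\ell(R_n)-\ell(R))\,d(F_n-F)+O_P(\eta_n^2)$. The integral is uniformly $o_P(n^{-1/2})$, because $\ell(R_n)$ is monotone and converges uniformly to $\ell(R)$, and bounded monotone functions form a Donsker class.

Times beyond $s_1$ contribute at most $C\sup|R_n-R|$ times the supremum in (C.1). For $\ell=\log$ this uses $|\log x-\log x'|\le|x-x'|(1/x+1/x')$. For $\ell(x)=1/x$ it uses the fact that averaging over $t$ introduces a factor $Y\le CR$. Letting $\nu_1\to0$ proves (C.3).

Inserting (C.2) and (C.3) into $\Psi_n(\theta_n)=0$ gives, in $\mathcal B_1$,
$$\mathcal J(\theta_n-\theta)=-n^{-1/2}\mathbb G_n\psi+o_P(\eta_n).$$

The class $\{\psi_s:s\le s_1\}$ is Donsker, being a difference of two monotone families with square-integrable envelopes. The $\mathcal B_1$ norm of $s\mapsto\mathbb G_n(\psi_s-\psi_{s\wedge s_1})$ has expectation at most

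$$
C\int_{s>s_1}\frac{Y\,dF}{R^2}+\Big(\int_{s>s_1}\frac{Y\,dF}{R^2}\Big)^{1/2}\le C(\nu_1+\nu_1^{1/2}).
$$

Hence $\mathbb G_n\psi$ converges weakly in $\mathcal B_1$ to $\mathbb G^0\psi$, where $\mathbb G^0$ is the $P$-Brownian bridge. The convergence is joint with that of any finitely many $\mathbb G_n\varphi$, $\varphi\in L^2(P)$. The limit has continuous paths because $F$ is continuous, and $\mathcal J^{-1}={\rm Id}-\mathcal K\mathcal J^{-1}$ preserves continuity.

Since $\mathcal J$ is invertible, we conclude that $\eta_n=O_P(n^{-1/2})$ and

$$
\delta_n:=\sqrt n(\theta_n-\theta)=-\mathcal J^{-1}\mathbb G_n\psi+o_P(1). \tag{C.4}
$$

From now on dots refer to $\delta_n$. Equation (C.2) with $s=0$ gives the expansion of the test function averages. For $x=h-\mathbf yw_n$, equation (B.1) gives

$$
\sqrt n\Big(\frac{|x|}{\sqrt{n(1-\zeta)}}-v\Big)=\delta v_n+\frac v2\,\mathbb G_nz^2+o_P(1). \tag{C.5}
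$$

Lastly, $\mathcal H_n(h)/n=\int\log R_n\,dF_n-P_n[\Delta\xi_{\theta_n}]$. So (C.2) and (C.3) give

$$
\sqrt n\big(\mathcal H_n(h)/n-\mathcal E\big)=\mathbb G_n\big[\Delta(\log R(t)-\xi)+\Lambda(t)e^\xi\big]+\mathbb E[r\dot\xi]+o_P(1).
$$

By (3) and (5), $\mathbb E[r\dot\xi]=-(v^2/\tau)\mathbb E[\rho\dot\rho]$. By (C.4), $2\mathbb E[\rho\dot\rho]=-\mathbb G_n[\rho^2-\zeta z^2]+o_P(1)$. Hence

$$
\sqrt n\big(\mathcal H_n(h)/n-\mathcal E\big)=\mathbb G_n\Big(M-\frac{\zeta v^2}{2\tau}z^2\Big)+o_P(1). \tag{C.6}
$$

## Appendix D. Proof of Theorem 1 and Corollary 4

### D.1. The limit of the weight

Let $\lambda_j$ be the eigenvalues of $\tau_nQ$. Then $q$ is the probability that a sum of independent Bernoulli variables with means $\lambda_j/(1+\lambda_j)$ equals $d-1$. This sum has mean and variance

$$
\mu_n=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad\sigma_n^2=\sum_j\frac{\lambda_j}{(1+\lambda_j)^2}.
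$$

Both summands are $1$-Lipschitz functions of $\lambda_j\ge0$, have bounded variation, and vanish at zero.

The matrix $Q$, extended by zero, differs from $H$ by a matrix of rank at most $k+5$. By eigenvalue interlacing, replacing $Q$ with $H$ changes each sum by $O(1)$.

By (1), $\tau_nH$ equals ${\rm diag}(D_{\theta_n}(\omega_i))$ minus a positive semidefinite matrix of trace

$$
\tau_n\sum_i\Delta_i|\pi_i|^2\le\tau_n\sum_i\frac{\Delta_i\,e^{\max_jh_j}}{nR_n(t_i)}=\tau_n\,e^{\max_jh_j}\sup\Lambda_n=o_P(\sqrt n).
$$

The last step uses $e^{h_j}\le K(\omega_j)$ and $K\in L^2$. By Weyl's monotonicity theorem, the ordered eigenvalues of $\tau_nH$ and of the diagonal matrix differ in total by this trace. Therefore

$$
\mu_n=nP_n[\partial_z\rho_{\theta_n}]+o_P(\sqrt n),\qquad \frac{\sigma_n^2}n\to\sigma^2:=\mathbb E[\partial_z\rho\,(1-\partial_z\rho)]>0
$$

in probability.

Let $m_\vartheta=z\rho_\vartheta-\zeta z^2-\partial_z\rho_\vartheta+\zeta$, so that $m_\theta=m$. Gaussian integration by parts gives $Pm_\vartheta=0$ for *every* $\vartheta$. By (9), $P_nm_{\theta_n}=\zeta-P_n[\partial_z\rho_{\theta_n}]$. Equicontinuity now gives
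$$\mu_n=\zeta n-\sqrt n\,\mathbb G_nm+o_P(\sqrt n).$$

The local limit theorem for sums of independent Bernoulli variables (see [20]) states that
$$\Big|\sigma_nq-(2\pi)^{-1/2}e^{-(d-1-\mu_n)^2/2\sigma_n^2}\Big|\le C/\sigma_n$$
with an absolute constant $C$. Since $d=\zeta n+o(\sqrt n)$, Stirling's formula gives $\bar q\sim(4\pi n\zeta(1-\zeta))^{-1/2}$. Hence

$$
W_n=\frac{\sqrt{2\zeta(1-\zeta)}}{\sigma}\exp\Big(-\frac{(\mathbb G_nm)^2}{2\sigma^2}\Big)+o_P(1). \tag{D.1}
$$

Let $W$ be the leading term of (D.1) with $\mathbb G^0m$ in place of $\mathbb G_nm$.

Integrating by parts twice gives $\mathbb Em^2=\mathbb Ef^2+\mathbb E(\partial_zf)^2$. By (3), $\mathbb Ef^2=\zeta(1-\zeta)$ and $\mathbb E\,\partial_z\rho=\mathbb E[z\rho]=\zeta$. Thus

$$
\mathbb Em^2+\sigma^2=\zeta(1-\zeta)+\big(\mathbb E(\partial_z\rho)^2-\zeta^2\big)+\big(\zeta-\mathbb E(\partial_z\rho)^2\big)=2\zeta(1-\zeta). \tag{D.2}
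$$

A Gaussian integral now shows that $\mathbb EW=1$.

### D.2. Transfer to the estimator

Lemma 2 gives $\mathbb EW_n\le1$. Also $W_n\ge0$ converges in law to $W$, which has mean one. Hence $\mathbb EW_n\to1$, and the $W_n$ are uniformly integrable. By Lemma 2 again, $\hat\beta$ exists and $\hat h$ is regular with probability tending to one.

Consider the statistics in (7), with $\hat v$ replaced for the moment by $|\hat x|/\sqrt{n(1-\zeta)}$, where $\hat x=\hat h-\mathbf y\hat w$. They are functions of $(\hat w,\hat h)$ and $(t_i,\Delta_i,y_i)_{i\le n}$. By (C.2), (C.4)–(C.6) and (D.1), the same functions of $(w_n,h)$ converge, jointly with $W_n$, to linear functions of $\mathbb G^0$. Lemma 2 and uniform integrability show that the statistics themselves converge to these linear functions, under the law of $\mathbb G^0$ reweighted by $W$.

Decompose each $\mathbb G^0\varphi$ into a multiple of $\mathbb G^0m$ and an independent residual. Reweighting leaves the residuals unchanged. By (D.2), it makes $\mathbb G^0m$ a centred Gaussian variable with variance
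$$\mathbb Em^2-\frac{(\mathbb Em^2)^2}{2\zeta(1-\zeta)}.$$
The reweighted process is therefore centred Gaussian with covariance (6), that is, it is $\mathbb G$.

It remains to pass from $|\hat x|$ to $\hat v$. Write $G=OV^{1/2}$, where $V=G^\top G$ is a Wishart matrix independent of the orthonormal frame $O$. The pair $(\hat w,\hat h)$ depends on $G$ only through $O$, and $\hat v^2=(O^\top\hat x)\cdot V^{-1}(O^\top\hat x)$. For fixed $c\neq0$, the ratio $|c|^2/(c\cdot V^{-1}c)$ is chi-square with $n-d+1$ degrees of freedom [21, Theorem 3.2.12]. So $|\hat x|^2/\hat v^2$ has this law and is independent of all the statistics just treated. The central limit theorem for this variable, together with (C.5), gives the second line of (7).

The argument applies to any solution of (3), and $s_0$ is arbitrary. So all solutions have the same $w$, $v$ and $\Lambda$. The test function $(\Lambda(t)e^h-\Delta)^2$ shows that they have the same $\mathbb Er^2=\zeta v^2/\tau^2$, and hence the same $\tau$. This proves uniqueness.

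### D.3. The variance of the partial likelihood

By (2), $\partial_zM=r\,\partial_z(\xi+\tau r)=v^2\rho/\tau$. Let $\varphi=M-\zeta v^2z^2/(2\tau)$, so that $\partial_z\varphi=v^2f/\tau$. Integration by parts gives

$$
{\rm Cov}(M,z^2)=\mathbb E[z\,\partial_zM]=\frac{\zeta v^2}\tau,\qquad \mathbb E[\varphi m]=\mathbb E[f\,\partial_z\varphi]=\frac{\zeta(1-\zeta)v^2}{\tau}.
$$

By (6),

$$
{\rm Var}(\mathbb G\varphi)={\rm Var}(M)-\frac{\zeta^2v^4}{2\tau^2}-\frac{\zeta(1-\zeta)v^4}{2\tau^2},
$$

which is (8). Together with Appendix A, this completes the proof of Theorem 1. ∎

For Corollary 4, the proofs of (C.1) and (C.3) apply with all scores set to zero, so that $R$ becomes $Y$. They give
$$\sqrt n(\mathcal H_n(0)/n-\mathcal E_0)=\mathbb G_nM_0+o_P(1).$$
This statistic depends only on $(t_i,\Delta_i)_{i\le n}$, so it can be added to those transferred in D.2. The limit in Corollary 4 is thus $-2\,\mathbb G(\varphi-M_0)$. Since $M_0$ does not depend on $z$, the variance calculation above holds with $M-M_0$ in place of $M$. ∎
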